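# Proximity Operator of a Sum of Functions on a Graph; Vertex-Dependent Penalties and the Exact Number of Calls

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $g$ be a sum of support functions of differences along the edges of a finite graph, and let $h$ be a sum of convex penalties on the vertices. Pustelnik and Condat showed that one call to $\operatorname{prox}_g$ yields $\operatorname{prox}_{g+h}$ when all vertices carry the same penalty. We let each vertex add its own convex piecewise affine term, with $K$ distinct breakpoints in total. Then $\operatorname{prox}_{g+h}$ is given by a median formula with $K+1$ calls, and it can be computed with $\lceil\log_2(K+2)\rceil$ sequential calls. Both numbers are optimal in the worst case, among exact deterministic methods that access $g$ only through $\operatorname{prox}_g$. More generally, rounds of $p_1,\dots,p_r$ parallel calls suffice for all such problems if and only if $\prod_q(p_q+1)\ge K+2$. For every finite family of real-valued convex penalties, we also find the exact worst-case number of calls needed in a single round.**

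***Index Terms*—Proximity operator, splitting, total variation, isotonic regression, fused lasso, oracle complexity.**

## I. Introduction

**Avoiding splitting** – Let $\Gamma_0(\mathcal H)$ be the set of proper, lower semicontinuous, convex functions on a Euclidean space $\mathcal H$. For $f\in\Gamma_0(\mathcal H)$, $\operatorname{prox}_f(y)$ is the minimizer of $f+\frac12\|\cdot-y\|^2$. A proximal algorithm can treat $g+h$ as a single term if $\operatorname{prox}_{g+h}$ is available. When a solver for $\operatorname{prox}_g$ is at hand, one may therefore ask how many times it must be run to obtain $\operatorname{prox}_{g+h}$ exactly.

**One call** – Pustelnik and Condat [1, Proposition II.2] proved that
$$\operatorname{prox}_{g+h}=\operatorname{prox}_h\circ\operatorname{prox}_g\tag{1}$$
when $g$ penalizes the edges of a graph by support functions and $h$ applies the same convex function at every vertex. This includes the fused lasso identity of [2]. Yu [3] gave a general sufficient condition for (1), which covers Lovász extensions $g$ of submodular functions together with permutation-invariant $h$. These results treat the vertices alike, so they exclude even an $\ell_1$ norm with unequal weights. For general pairs, Adly, Bourdin and Caubet [4] obtained an implicit decomposition. They also ruled out a universal formula built from linear combinations and compositions of the two operators.

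**Vertex-dependent penalties** – With arbitrary convex vertex penalties, the level sets of the solution solve minimum cut problems, which can be organized by dichotomy on the level. This principle was developed by Hochbaum [5] and by Chambolle and Darbon [6], among others; see [7, Ch. 8] for submodular functions. Related works give direct algorithms on trees [8], solutions restricted to a band of levels [9], and pointwise minmax representations [10]. To our knowledge, the number of calls to $\operatorname{prox}_g$ that the problem requires has not been determined.

**Contribution** – We extend (1) to vertex-dependent penalties and determine this number, for every way of arranging the calls in rounds. The constructions adapt the level-set principle and the dichotomy of [5]–[7] to an unmodified solver for $\operatorname{prox}_g$. The main novelty lies in the matching lower bounds, which allow arbitrary inputs to the solver and arbitrary processing of its outputs. They also show that, for real-valued penalties, the assumption of a common penalty in [1] is necessary, up to affine terms, for any one-call method valid on all graphs. The results are stated in Section II, illustrated in Section III, and proved in Appendices IV–VI.

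## II. New Results

Let $\Omega$ be a finite set of vertices and $\mathcal H=\mathbb R^\Omega$. We denote by $\mathcal G(\Omega)$ the class of edge penalties of [1]:
$$g(x)=\sum_{(m,m')\in\Upsilon}\sigma_{C_{m,m'}}(x_{m'}-x_m).\tag{2}$$
Here $\Upsilon\subset\Omega^2$, each $C_{m,m'}$ is a nonempty closed interval, possibly unbounded, and $\sigma_C(t)=\sup_{c\in C}ct$.

**Assumption II.1** *The function $h$ has the form*
$$h(x)=\sum_{n\in\Omega}\big(h_0(x_n)+\rho_n(x_n)\big),$$
*where:*

*(i) $h_0\in\Gamma_0(\mathbb R)$, and $t_1<\dots<t_K$ are $K\ge0$ points interior to its domain;*

*(ii) each $\rho_n:\mathbb R\to\mathbb R$ is convex, and is affine with slope $s_n^{(j)}$ on the piece $I_j=\,]t_j,t_{j+1}[$, for $0\le j\le K$, where $t_0=-\infty$ and $t_{K+1}=+\infty$.*

Breakpoints outside the interior of the domain of $h_0$ can be removed without changing $h$. The setting of [1] is $K=0$ and $\rho_n=0$.

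**Proposition II.2** *Let $g\in\mathcal G(\Omega)$, let Assumption II.1 hold, and set $T=\operatorname{prox}_{h_0}\circ\operatorname{prox}_g$. For every $y\in\mathcal H$,*
$$\operatorname{prox}_{g+h}(y)=\operatorname{median}\big(t_1,\dots,t_K,\ T(y-s^{(0)}),\dots,T(y-s^{(K)})\big),\tag{3}$$
*where $\operatorname{prox}_{h_0}$ and the median act componentwise.*

For $g=0$ and $h_0=0$, this is the scalar median formula of Li and Osher [11].

We now specify how calls are counted. Let $p_1,\dots,p_r$ be positive integers. A *scheme of type $(p_1,\dots,p_r)$* is a deterministic procedure that knows $\Omega$, $h$ and $y$. In round $q$, it chooses $p_q$ vectors $v\in\mathcal H$ and receives the answers $\operatorname{prox}_g(v)$. These vectors are arbitrary functions of the answers of earlier rounds, and the output is an arbitrary function of all the answers. The scheme is *exact* on a class if it outputs $\operatorname{prox}_{g+h}(y)$ for every $g$ in that class. Changes of step size are included, since $\operatorname{prox}_{\gamma g}(v)=\gamma\operatorname{prox}_g(v/\gamma)$.

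**Theorem II.3** *Let $K\ge0$ and $Q=p_1+\dots+p_r$.*

*(i) Suppose that*
$$(p_1+1)\cdots(p_r+1)\ge K+2.\tag{4}$$
*Then, for every $\Omega$, every $y$ and every $h$ satisfying Assumption II.1, an explicit scheme of type $(p_1,\dots,p_r)$ is exact on $\mathcal G(\Omega)$.*

*(ii) Suppose that (4) fails. Then there exist a complete bipartite graph with at most $8(K+2)Q^2$ vertices, a vector $y$, and a sum $h$ of at most $K$ terms of the form $|x_n-d_n|$, such that no scheme of type $(p_1,\dots,p_r)$ is exact, even on the weighted total variations of this one graph.*

Thus the worst-case cost is exactly $K+1$ calls in one round, and exactly $\lceil\log_2(K+2)\rceil$ calls made one after another.

For a single round, the cost can be determined for each family of penalties. Let $\varphi_1,\dots,\varphi_\ell:\mathbb R\to\mathbb R$ be convex, and let $\mathcal T$ be the dense set of points where they are all differentiable. Define
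$$\nu=\operatorname{card}\big\{\big(\varphi_l'(t)-\varphi_1'(t)\big)_{1\le l\le\ell}\ :\ t\in\mathcal T\big\},$$
which may be infinite.

**Theorem II.4** *Let $p\ge1$. The following are equivalent:*

*(i) for every $\Omega$, every $y$ and every $h(x)=\sum_nh_n(x_n)$ with $h_n\in\{\varphi_1,\dots,\varphi_\ell\}$, some scheme with one round of $p$ calls is exact on $\mathcal G(\Omega)$;*

*(ii) $p\ge\nu$.*

In particular, one call suffices if and only if all the differences $\varphi_l-\varphi_1$ are affine. If the $\varphi_l$ are differentiable and some difference is not affine, then $\nu$ is infinite, and no fixed number of parallel calls works on all graphs.

The lower bounds concern exact deterministic schemes in the worst case. They do not limit methods that read the edge weights, or methods for special graphs such as those of [8].

## III. Interest in Signal/Image Processing

**Example III.1** *(Fused lasso with unequal weights.) Let $h(x)=\sum_n\lambda_n|x_n|$, with $\lambda_n\ge0$. Then $K=1$ and (3) becomes*
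$$\operatorname{prox}_{g+h}(y)=\max\{\operatorname{prox}_g(y-\lambda),0\}+\min\{\operatorname{prox}_g(y+\lambda),0\}.$$

Such weights occur in reweighted $\ell_1$ methods. By Theorem II.4, one call cannot suffice on all graphs as soon as two different weights are allowed.

**Example III.2** *(Bounded isotonic regression.) Let $g$ be the indicator function of $\{x_1\ge x_2\ge\cdots\}$ and $h_0$ that of $[0,1]$, as in the depth estimation model of [1]. Add convex piecewise affine costs, one per entry, with $K$ distinct breakpoints in $]0,1[$. The proximity operator of the sum is obtained from $\lceil\log_2(K+2)\rceil$ ordinary isotonic regressions.*

**Example III.3** *(Robust data terms.) Let $h(x)=\sum_n\mu_n|x_n-d_n|$, with $\mu_n\ge0$. If $d$ is an 8-bit image, nine sequential calls suffice, whatever its size. For arbitrary $\mu$, $d$ and $y$ on $S$ vertices, the optimal worst-case number of sequential calls lies between*
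$$\log_2S-2\log_2\log_2S-O(1)\quad\text{and}\quad\lceil\log_2(S+2)\rceil.$$

The upper bound follows from $K\le S$. For the lower bound, Theorem II.3(ii) defeats $r$ sequential calls with $O(2^rr^2)$ vertices, and isolated vertices can be added. The same lower bound holds for data terms $\sum_n\mu_n(x_n-d_n)^2$; see the end of Appendix V.

## IV. Appendix – Proofs of Proposition II.2 and Theorem II.3(i)

### A. Level Sets

We call $U\subset\Omega$ an *upper set* of $x$ if $x_n>x_m$ whenever $n\in U$ and $m\notin U$.

**Lemma IV.1** *Let $g\in\mathcal G(\Omega)$, $\pi\in\partial g(x)$ and $\pi'\in\partial g(x')$.*

*(i) If $\phi:\mathbb R\to\mathbb R$ is nondecreasing, then $\pi\in\partial g\big((\phi(x_n))_n\big)$.*

*(ii) If $U$ and $U'$ are upper sets of $x$ and $x'$, then $\sum_{n\in U\setminus U'}(\pi_n-\pi'_n)\ge0$.*

*Proof.* The terms of (2) are polyhedral, so the sum rule applies. A subgradient at $x$ is thus obtained by choosing $u\in\partial\sigma_C(x_{m'}-x_m)$ on each edge, adding it at $m'$ and subtracting it at $m$. The set $\partial\sigma_C(t)$ depends only on the sign of $t$ and is contained in $\partial\sigma_C(0)=C$. This gives (i), which is the argument of [1].

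In (ii), only edges with exactly one endpoint in $U\setminus U'$ contribute. Suppose that this endpoint is $m'$; the other case is symmetric. Either $m\notin U$, and then $u=\sup C$, or $m\in U'$, and then $u'=\inf C$. In both cases the contribution $u-u'$ is nonnegative. ∎

By (i), $\operatorname{prox}_g$ commutes with adding a constant to all entries. It also preserves the componentwise order. Indeed, if $v\le v'$ have images $z,z'$, then $v_n-z_n<v'_n-z'_n$ on $\{n:z_n>t\ge z_n'\}$, so this set is empty for every $t$ by (ii).

The next lemma is a form of the level-set principle of [5]–[7].

**Lemma IV.2** *Let $h(x)=\sum_nh_n(x_n)$, where the $h_n$ are real-valued, convex and differentiable at $t$. Set $b_n=h_n'(t)$, $x=\operatorname{prox}_{g+h}(y)$ and $z=\operatorname{prox}_g(y-b)$. Then $x_n>t$ if and only if $z_n>t$.*

*Proof.* There is $a\in\partial h(x)$ with $\pi=y-x-a\in\partial g(x)$. Moreover, $\pi'=y-z-b\in\partial g(z)$. If $x_n>t\ge z_n$, then $a_n\ge b_n$, so $\pi_n<\pi_n'$. If $z_n>t\ge x_n$, then $a_n\le b_n$, so $\pi_n'<\pi_n$. By Lemma IV.1(ii), both sets of indices are empty. ∎

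### B. Reduction to $h_0=0$

Let $J=\operatorname{prox}_{h_0}$, which is nondecreasing. Choose $\tilde t_j\in t_j+\partial h_0(t_j)$, so that $J\tilde t_j=t_j$. Let $\tilde\rho_n$ be continuous, with the slopes of $\rho_n$ and the breakpoints $\tilde t_j$. Then $\partial\tilde\rho_n(\xi)\subset\partial\rho_n(J\xi)$ for every $\xi\in\mathbb R$.

Write $\rho$ and $\tilde\rho$ for the corresponding separable sums, and let $\tilde x=\operatorname{prox}_{g+\tilde\rho}(y)$. By Lemma IV.1(i),
$$y-\tilde x\in\partial g(J\tilde x)+\partial\rho(J\tilde x).$$
Adding the inclusions $\tilde x_n-J\tilde x_n\in\partial h_0(J\tilde x_n)$ gives $\operatorname{prox}_{g+h}(y)=J\tilde x$.

Since $J$ commutes with the median and uses no call, it suffices to prove both statements for $h_0=0$. We assume this for the rest of this appendix and set $x=\operatorname{prox}_{g+h}(y)$.

### C. The Median Formula

The vectors $z^{(j)}=\operatorname{prox}_g(y-s^{(j)})$ are nonincreasing in $j$. Let $t\in I_j$. Exactly $K-j$ breakpoints exceed $t$. Hence the median in (3) exceeds $t$ at vertex $n$ if and only if at least $j+1$ of the numbers $z_n^{(i)}$ do, that is, if and only if $z_n^{(j)}>t$. By Lemma IV.2, this is equivalent to $x_n>t$. Such levels $t$ are dense, so (3) follows. ∎

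### D. The Adaptive Scheme

Say that piece $j$ is *resolved* if $\{n:x_n>t\}$ is known for all $t\in I_j$. We claim that one call resolves pieces $j_1<\dots<j_l$ simultaneously, provided that a resolved piece lies between any two consecutive ones.

For $1\le i<l$, choose $\theta_i$ in a resolved piece between $j_i$ and $j_{i+1}$. The quantities
$$k_n=1+\operatorname{card}\{i:x_n>\theta_i\},\qquad b_n=s_n^{(j_{k_n})},\qquad M=2\|s^{(K)}-s^{(0)}\|+1$$
are known. The call is
$$z=\operatorname{prox}_g(y-b+Mk).\tag{5}$$

Take $a\in\partial h(x)$ with $\pi=y-x-a\in\partial g(x)$. Since $k_n$ is a nondecreasing function of $x_n$, Lemma IV.1(i) gives $x+Mk=\operatorname{prox}_g(y-a+Mk)$. By nonexpansiveness,
$$\|z-x-Mk\|\le\|a-b\|<M/2.$$
Therefore $z_n>z_m$ whenever $k_n>k_m$.

Fix $i$ and $t\in I_{j_i}$, and define
$$U=\{n:x_n>t\},\qquad U'=\{n:k_n>i\}\cup\{n:k_n=i,\ z_n-Mi>t\}.$$
These are upper sets of $x$ and $z$, and they can differ only where $k_n=i$. At such vertices, $b_n=\rho_n'(t)$. Set $\pi'=y-(z-Mk)-b\in\partial g(z)$. As in Lemma IV.2, $\pi_n<\pi_n'$ on $U\setminus U'$ and $\pi'_n<\pi_n$ on $U'\setminus U$. Lemma IV.1(ii) gives $U=U'$, which proves the claim.

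Now define
$$P_q=\prod_{l=q+1}^r(p_l+1),\qquad0\le q\le r.\tag{6}$$
We arrange that, after round $q$, every piece $j$ with $P_q\mid j+1$ is resolved. By (4), there is no such piece for $q=0$. In round $q$, call number $i\in\{1,\dots,p_q\}$ handles the pieces with $j+1\equiv iP_q\pmod{P_{q-1}}$. These are separated by resolved pieces, so the claim applies. Since $P_r=1$, all pieces are finally resolved, and $x$ is known. ∎

## V. Appendix – Proof of Theorem II.3(ii)

Decreasing $K$ if necessary, we assume that $K+1=P_0$, with the notation (6).

The graph joins $K+2$ *anchors* $a_0,\dots,a_{K+1}$ to the *free vertices* $1,\dots,N$, where $N=7(K+2)Q^2$. For weights $w_n\in\mathbb R_+^{K+2}$, let
$$g_w(x)=\sum_{n=1}^N\sum_{i=0}^{K+1}w_{n,i}\,|x_n-x_{a_i}|.$$
The penalty $h$ will hold the anchors in order, and each free vertex will have to be located among them. An adversary will adjust the weights so that, for most free vertices, each call amounts to one linear measurement of $w_n$. Such measurements do no better than dichotomy. This last idea is in the spirit of Sikorski's theorem on the optimality of bisection [12].

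### A. Flows

We have $z=\operatorname{prox}_{g_w}(v)$ if and only if some $u$, called a *flow*, satisfies
$$|u_{n,i}|\le w_{n,i},\qquad v_n-z_n=\sum_iu_{n,i},\qquad v_{a_i}-z_{a_i}=-\sum_nu_{n,i},\tag{7}$$
$$u_{n,i}(z_n-z_{a_i})=w_{n,i}|z_n-z_{a_i}|.\tag{8}$$

**Lemma V.1** *Let $z=\operatorname{prox}_{g_w}(v)$. The following hold, with constants depending only on $K$ and $N$.*

*(i) If $u$ satisfies (7) up to errors at most $\delta$, there is a flow within $O(\delta)$ of $u$.*

*(ii) If $w$ changes by $O(\delta)$, then $z$ changes by $O(\delta)$, and every old flow is within $O(\delta)$ of a new one.*

*Proof.* For this $z$, (7) implies (8). Indeed, each left-hand side of (8) is at most the right-hand side, and their sum is $\langle v-z,z\rangle=g_w(z)$.

Hoffman's theorem [13] states that, for a fixed matrix $A$, the distance from $u$ to a nonempty polyhedron $\{u':Au'\le b\}$ is at most $c_A\|(Au-b)_+\|$, with $c_A$ independent of $b$. Applied to (7), it gives (i).

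If $z'$ corresponds to $w'$, strong convexity yields
$$\|z-z'\|^2\le(g_w-g_{w'})(z')-(g_w-g_{w'})(z)=O(\delta)\|z-z'\|.$$
Together with (i), this gives (ii). ∎

### B. Linear Measurements

A *block of level $q$* is a set $\{kP_q,\dots,(k+1)P_q-1\}\subset\{0,\dots,K\}$. A block of level $q-1$ is the union of $p_q+1$ blocks of level $q$, its *children*. For $0\le i\le K+1$, let $\operatorname{dep}(i)$ be the least $q$ such that $P_q\mid i$. For $d\in\mathbb R^{K+2}$ and $0\le j\le K$, define
$$f_j(d)=\sum_{i\le j}d_i-\sum_{i>j}d_i,\qquad E_k=\{d:\ d_i=0\text{ whenever }\operatorname{dep}(i)>k\}.$$
We have $f_j(d)-f_{j-1}(d)=2d_j$, and changing $d_0$ adds a constant to all the $f_j$. Hence $f$ maps $E_k$ onto the functions of $j$ that are constant on blocks of level $k$.

A subspace $L\subset\mathbb R^{K+2}$ *controls* a block $B$ of level $q$ if, for every $k\in\{q,\dots,r\}$, each function on $B$ that is constant on blocks of level $k$ equals $f(d)|_B$ for some $d\in L\cap E_k$. The whole space controls the block of level $0$.

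**Lemma V.2** *If $L$ controls a block $B$ of level $q-1$, and $L'\subset L$ has codimension at most $p_q$ in $L$, then $L'$ controls a child of $B$.*

*Proof.* Suppose that control of each child $B_l$ fails at some level $k_l\ge q$. Then there is a linear form $\psi_l$, involving only coordinates in $B_l$, with two properties. It is nonzero on some function constant on blocks of level $k_l$, and $\psi_l\circ f$ vanishes on $L'\cap E_{k_l}$.

The restriction of $\psi_l\circ f$ to $L\cap E_{k_l}$ therefore extends to a form $\chi_l$ on $L$ that vanishes on $L'$. These $p_q+1$ forms lie in a space of dimension at most $p_q$, so there is a nontrivial relation $\sum_l\alpha_l\chi_l=0$.

Let $l_0$ minimize $k_l$ among the indices with $\alpha_l\ne0$. Since $L$ controls $B$, there is $d\in L\cap E_{k_{l_0}}$ such that $f(d)$ vanishes on $B\setminus B_{l_0}$ and $\psi_{l_0}(f(d))\ne0$. Then
$$0=\sum_l\alpha_l\chi_l(d)=\alpha_{l_0}\psi_{l_0}(f(d))\neq0,$$
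a contradiction. ∎

A *sign vector* is an element of $\{-1,1\}^{K+2}$. Consider all pairs $(L,B)$ in which $L$ is the orthogonal complement of a set of sign vectors and $L$ controls $B$. For each pair, with $B$ of level $q$, fix
$$e(L,B)\in L\cap E_q\quad\text{such that}\quad f_j(e(L,B))=1\ \text{ for all }j\in B.$$
There are finitely many pairs. Let $H\ge1$ bound the moduli of the entries of these vectors.

### C. The Invariant

The initial weights are
$$w^\circ_{n,i}=\kappa^n\varepsilon^{\operatorname{dep}(i)},\qquad\varepsilon=\frac1{400KH(r+1)},$$
with $\kappa>0$ small. All implied constants below depend only on $p_1,\dots,p_r$, and not on $\kappa$ or on the calls. Thus $\kappa$ can be fixed independently of the scheme.

After round $q$, the adversary holds weights $w$, one flow for each past call, and a set of *active* free vertices, with the following properties.

- **(A)** All answers given so far are those of $g_w$.
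- **(B)** For each active $n$ and each past call, with flow $u$, there is a recorded sign vector $\tau$ such that $w_{n,i}-\tau_iu_{n,i}\le1.5\,w^\circ_{n,i}$ for all $i$.
- **(C)** For each active $n$, the orthogonal complement $L_n$ of its recorded sign vectors controls a block $B_n$ of level $q$. Moreover, $w_n-w_n^\circ\in E_q$, and $|f_j(w_n)|\le2K\varepsilon^{q+1}\kappa^n$ for $j\in B_n$.

For $q=0$, these hold with all free vertices active, because the weights of $a_0$ and $a_{K+1}$ cancel in $f_j(w_n^\circ)$.

### D. Moves That Preserve Past Answers

Suppose that the invariant holds after round $q-1$, where $1\le q\le r+1$. For each active $n$, let $e_n=e(L_n,B_n)$. Let $\beta_n$ be the list of products $\tau_ie_{n,i}$, indexed by the past calls and by $i$, where $\tau$ is the sign vector of $n$ for that call.

Call an active $n$ a *reserve* if $\beta_n$ is not in the span of the $\beta_m$ with $m<n$ active. There are at most $R=(K+2)Q$ reserves. Every other active $n$ has a unique expansion
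$$\beta_n=\sum_{m<n,\ m\text{ reserve}}\alpha_{n,m}\beta_m.\tag{9}$$
The lists belong to a finite set independent of $\kappa$, so $\alpha_{n,m}=O(1)$.

For such an $n$ and for $|\lambda|\le\Lambda=20K\varepsilon^q$, the *move* $(n,\lambda)$ adds $\lambda\kappa^ne_n$ to $w_n$. It also subtracts $\lambda\kappa^n\alpha_{n,m}e_m$ from $w_m$ for each reserve $m<n$.

Each vertex will make at most one move for each value of $q$. Since $e_n\in E_{q-1}$, its own moves change $w_{n,i}$ by at most $20KH\varepsilon(r+1)w_{n,i}^\circ=w_{n,i}^\circ/20$ in total. Serving as a reserve changes $w_n$ by $O(\kappa^{n+1})$. For small $\kappa$, we therefore always have
$$0.9\,w^\circ\le w\le1.1\,w^\circ.\tag{10}$$

**Lemma V.3** *A move preserves (A) and (B) for the calls of rounds $1,\dots,q-1$.*

*Proof.* Fix such a call. When $w_m$ changes by $d$, add $\tau_id_i$ to $u_{m,i}$, where $\tau$ is the sign vector of $m$. The equation at $m$ in (7) is preserved because $d\in L_m$. The equations at the anchors are preserved by (9).

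The gap $w_{m,i}-\tau_iu_{m,i}$ is unchanged. By (B) and (10), it lies in $[0,2w_{m,i}[$ both before and after the move. Hence $|u_{m,i}|\le w_{m,i}$ still holds. If $z_m\ne z_{a_i}$, then (8) forces the gap to be $0$ or $2w_{m,i}$ before the move, so it is $0$. Thus (8) is preserved as well. ∎

### E. Answering Round $q$

The $p_q$ new calls are determined by the past answers. Before answering them, the adversary visits the active vertices that are not reserves, in increasing order, and makes one move at each. It keeps a current flow for each new call and changes it by $O(\kappa^n)$ at the visit of $n$, as Lemma V.1 permits.

At the visit of $n$, set $\gamma=\kappa^{n+1/2}$ and $D=K+3+2^{K+2}$. For a new call $v$, let $z(\lambda)$ be the answer that would result from the move $(n,\lambda)$. It is continuous on $[-\Lambda,\Lambda]$. The *oscillation* of a function is its maximum minus its minimum on this interval. For each free vertex $m$ that is not a reserve, active or not, let
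$$X_m=\{v_m-\langle\tau,w_m\rangle:\ \tau\text{ a sign vector}\}.$$
This set does not depend on $\lambda$ unless $m=n$. Let $Z$ be the set of anchors and reserves.

Call $n$ *exceptional* if one of the following holds for some new call.

- **(E1)** For some $a,b\in Z$, the function $z_a-z_b$ has oscillation greater than $\gamma$, and has modulus at most $D\gamma$ for some $\lambda$.
- **(E2)** For some anchor $a$, the function $z_a$ has oscillation greater than $\gamma$, and is within $D\gamma$ of some $X_m$ for some $\lambda$.

*1) Exceptional vertices.* Charge $n$ to one such call and to the corresponding pair or anchor. In case (E1), choose the move so that $|z_a-z_b|\ge\gamma/2$. In case (E2), choose it so that $z_a$ is at distance at least $\gamma/(N2^{K+3})$ from every $X_m$ with $m\ne n$. This is possible because $z_a$ covers an interval longer than $\gamma$, and these sets contain at most $N2^{K+2}$ points. Then deactivate $n$.

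All later moves of the round, including those only considered, change the answers and the sets $X_m$ by $O(\kappa^{n+1})$. The later thresholds $D\gamma$ are also $O(\kappa^{n+1})$. Both are negligible compared with the separation just created, which has order $\kappa^{n+1/2}$. For a fixed call, this has two consequences.

First, the pairs charged in (E1) form a forest on $Z$, without repeated pairs. Otherwise, consider a cycle, and let $n$ be its earliest charge. Just after that visit, one pair of the cycle is at least $\kappa^{n+1/2}/2$ apart, while all the others are $O(\kappa^{n+1})$ apart. This contradicts the triangle inequality.

Second, an anchor is charged at most twice in (E2). Every $m$ differs from at least one of the first two vertices charged, so the anchor remains too far from every $X_m$ to be charged again.

Hence there are at most $p_q(R+3(K+2))\le4p_qR$ exceptional vertices.

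*2) Other vertices.* For these, the answers are almost affine in $\lambda$.

**Lemma V.4** *If $n$ is not exceptional, then for each new call, $z(\lambda)$ is uniformly within $O(\gamma)$ of an affine function of $\lambda$.*

*Proof.* Call an anchor $a$ *still* if $z_a$ has oscillation at most $\gamma$. Call an edge $\{m,a\}$ *short* if $|z_m-z_a|\le D\gamma$ for all $\lambda$, and *open* if $z_m-z_a$ never vanishes. We claim that every edge is short or open, except possibly those joining $n$ to a still anchor.

If $m$ is a reserve, this follows from the failure of (E1). Otherwise, (7) and (8) show that $z_m$ either equals the value at an anchor or belongs to $X_m$. So at each $\lambda$, the difference $z_m-z_a$ equals one of the $D-1$ functions
$$z_{a_i}-z_a,\qquad v_m-\langle\tau,w_m\rangle-z_a.$$
Each of them has oscillation at most $\gamma$, or has modulus always greater than $D\gamma$. For the first kind, this is the failure of (E1). For the second kind, it is the failure of (E2) if $a$ is not still. If $a$ is still, then $m\ne n$, so $w_m$ is constant and the oscillation is at most $\gamma$.

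The values of $z_m-z_a$ in $[-D\gamma,D\gamma]$ thus lie in a set of measure at most $(D-1)\gamma$. If this continuous function vanishes somewhere, it cannot reach $\pm D\gamma$. This proves the claim.

Consider the connected components of the graph of short edges. Within a component, the entries of $z$ differ by $O(\gamma)$.

- If a component contains a still anchor, its entries are constant up to $O(\gamma)$.
- If it contains neither a still anchor nor $n$, all edges leaving it are open. Their flows are $\pm w_{m,i}$, with fixed signs. Summing the equations (7) over the component shows that the sum of its entries is affine. Each entry is therefore affine up to $O(\gamma)$.
- At most one component remains. Its entries are affine up to $O(\gamma)$ because the sum of all entries of $z$ equals that of $v$. ∎

For each new call, take flows at $\lambda=\pm\Lambda$ within $O(\kappa^n)$ of the current flow, and let $\bar u(\lambda)$ be their affine interpolation. By Lemma V.4, $z(\lambda)$ is within $O(\gamma)$ of its chord, so $\bar u(\lambda)$ satisfies (7) up to $O(\gamma)$. Lemma V.1(i) provides a flow $u(\lambda)$ within $O(\gamma)$ of $\bar u(\lambda)$.

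Record for $n$ a sign vector $\tau$ with $\tau_i\bar u_{n,i}(0)\ge0$ for all $i$. For $|\lambda|\le\Lambda/10$, (10) gives $|\bar u_{n,i}(\lambda)-\bar u_{n,i}(0)|\le0.11\,w_{n,i}^\circ$. Consequently,
$$w_{n,i}(\lambda)-\tau_iu_{n,i}(\lambda)\le1.21\,w_{n,i}^\circ+O(\gamma)\le1.3\,w_{n,i}^\circ.\tag{11}$$
The same $\tau$ works for all these $\lambda$, so the adversary can choose its move after recording the signs.

The $p_q$ new sign vectors reduce the dimension of $L_n$ by at most $p_q$. By Lemma V.2, the resulting subspace controls a child $B'$ of $B_n$. Pick $j\in B'$ and make the move with
$$\lambda=-f_j(w_n)/\kappa^n.$$
By (C), $|\lambda|\le2K\varepsilon^q=\Lambda/10$. Take the flows $u(\lambda)$ as the current flows, and replace $B_n$ by $B'$.

We now have $f_j(w_n)=0$ and $w_n-w_n^\circ\in E_{q-1}\subset E_q$. If $i-1$ and $i$ both belong to $B'$, then $\operatorname{dep}(i)>q$, so $w_{n,i}\le\varepsilon^{q+1}\kappa^n$. This gives (C) at level $q$. Later visits leave $w_n$ unchanged and alter the new flows by $O(\kappa^{n+1})$, so (11) gives (B) for the new calls.

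After all visits, the adversary answers the new calls with the current weights and deactivates the reserves. By Lemma V.3, the whole invariant now holds after round $q$. At most $5p_qR$ vertices have been deactivated in this round.

### F. Conclusion

Set $\eta=\varepsilon^{r+1}\kappa^N/2$ and
$$h(x)=\sum_{i=1}^K|x_{a_i}-i\eta|.$$
Let $y$ equal $-1$ at $a_0$, $1$ at $a_{K+1}$, and $0$ elsewhere. These data do not depend on the scheme.

After round $r$, at least $N-5QR=2QR>R$ vertices are active. Applying Subsection D with $q=r+1$, we find an active $n$ that is not a reserve. Its block is a singleton $\{j\}$. The two moves $\lambda=\pm3K\varepsilon^{r+1}$ give weights $w^+$ and $w^-$ that produce the same answers to all calls. By (C),
$$\pm f_j(w_n^\pm)\ge K\varepsilon^{r+1}\kappa^n\ge2K\eta.\tag{12}$$

For small $\kappa$, the sum of all weights and the number $(K+1)\eta$ are at most $1/4$. Every subgradient of $g_w$ then has entries in $[-1/4,1/4]$. The optimality conditions for $x=\operatorname{prox}_{g_w+h}(y)$ give
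$$x_{a_0}\le-\tfrac34,\qquad x_{a_i}=i\eta\quad(1\le i\le K),\qquad x_{a_{K+1}}\ge\tfrac34.$$
The entry $x_n$ minimizes $\xi\mapsto\xi^2/2+\sum_iw_{n,i}|\xi-x_{a_i}|$. At $\theta=(j+\frac12)\eta$, this function has derivative $\theta+f_j(w_n)$. Since $0<\theta<2K\eta$, (12) shows that $x_n<\theta$ for $w^+$ and $x_n>\theta$ for $w^-$. The scheme returns the same output in both cases, so it is not exact. The graph has $N+K+2\le8(K+2)Q^2$ vertices. ∎

For the anchors $a_1,\dots,a_K$, the last step only needs $|x_{a_i}-i\eta|<\eta/2$. This also holds for $h(x)=\mu\sum_{i=1}^K(x_{a_i}-i\eta)^2$ with $\mu\ge1/\eta$, which proves the statement on quadratic data terms in Section III.

## VI. Appendix – Proof of Theorem II.4

*Sufficiency.* By Lemma IV.2, the level set of the solution at $t\in\mathcal T$ is obtained from $\operatorname{prox}_g\big(y-(h_n'(t))_n\big)$. Up to constant vectors, there are at most $\nu$ such inputs. Since $\operatorname{prox}_g$ commutes with adding constants, $\nu$ calls give all these level sets. They determine the solution because $\mathcal T$ is dense.

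*Necessity.* Let $p<\nu$, and choose $\theta_0,\dots,\theta_p\in\mathcal T$ giving distinct vectors in the definition of $\nu$.

We first reduce to two penalties. By avoiding finitely many hyperplanes, choose integers $\alpha_l$ with sum zero such that the $p+1$ numbers $\sum_l\alpha_l\varphi_l'(\theta_j)$ are distinct. Let $\alpha_l^\pm$ be their positive and negative parts, and set
$$k=\sum_l\alpha_l^+=\sum_l\alpha_l^-,\qquad\psi_\pm=\frac1k\sum_l\alpha_l^\pm\varphi_l.$$
A vertex with penalty $\psi_\pm$ can be simulated by a group of $k$ vertices, of which $\alpha_l^\pm$ carry $\varphi_l$. Edges with $C=\mathbb R$ force the values in a group to be equal, and all other edge penalties are multiplied by $k$. A call on the expanded graph then amounts to a call on the original graph, with the input averaged over each group. It thus suffices to refute (i) for the pair $\psi_+,\psi_-$.

Take $S$ vertices of each of the two types, one extra vertex of either type, and $y=0$. Fix a scheme with calls $v^1,\dots,v^p$. For $a$ of type $+$ and $b$ of type $-$, there is an index $j$ for which none of the $p$ numbers
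$$v_a^i-v_b^i+\psi_+'(\theta_j)-\psi_-'(\theta_j),\qquad1\le i\le p,\tag{13}$$
vanishes, because each $i$ excludes at most one $j$. Color the pair $(a,b)$ by such a $j$ and by the signs in (13). The number of colors does not depend on $S$. For large $S$, the pigeonhole principle gives $a\ne a'$ and $b\ne b'$ whose four pairs have the same color.

Choose $\xi_a<\xi_b<\xi_{a'}<\xi_{b'}$ in $\mathcal T$, close to $\theta_j$, and a small $\omega>0$. Define
$$g(x)=\langle c,x\rangle+\omega\sum_{m\in\{a,a'\}}\ \sum_{m'\in\{b,b'\}}|x_m-x_{m'}|.$$
On these four vertices, choose $c$ so that the corresponding partial derivatives of $g+h+\frac12\|\cdot\|^2$ vanish at $\xi$. Then $\operatorname{prox}_{g+h}(0)$ equals $\xi$ on them. Set $c$ to zero elsewhere, except at the extra vertex, where it is chosen to make $\sum_nc_n=0$. The linear term is then a sum of edge terms with singleton intervals, so $g\in\mathcal G(\Omega)$.

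The derivative of a convex function is continuous on its set of differentiability. Hence $c_n\to-\theta_j-h_n'(\theta_j)$ on the four vertices as $\omega\to0$ and $\xi_n\to\theta_j$. In each answer, the differences across the four edges therefore tend to the numbers (13). For $\omega$ small and $\xi$ close enough to $\theta_j$, these four differences are nonzero and have the same sign.

Now add $\omega/2$ to the weights of $ab$ and $a'b'$, and subtract $\omega/2$ from those of $ab'$ and $a'b$. The gradient of $g$ at each answer is unchanged, so all the answers are unchanged. At $\xi$, however, the partial derivative in the coordinate $a'$ changes by $-\omega$. Thus $\operatorname{prox}_{g+h}(0)$ changes, and the scheme is not exact. ∎
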